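# Intermediate growth of the quasioptimality coefficient in nested cross interpolation of fixed-rank tensor trains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tensor train cross interpolation on two-side nested index sets, which is exact on all sampled entries. Let a real $d$-dimensional array be approximated in the Chebyshev norm by a tensor train with ranks at most $r$. We prove that some two-side nested cross of no larger ranks loses at most a factor $\exp(C_r d^{6/7}\log d)$ in accuracy, whatever the mode sizes, conditioning and noise level. For sufficiently small noise the factor is at most $\exp(C_r\sqrt d\log d)$, and it is $O(d^4)$ if also $r\le2$. For $r=3$ and large $d$ we construct arrays on which every nested cross of no larger ranks loses a factor $\exp(cd^{1/4})$. Thus, for each fixed $r\ge3$, the worst-case coefficient of the best nested cross grows faster than every polynomial and slower than every exponential.

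*AMS:* 15A69, 15A23, 65D05, 65F99.

## 1 Introduction

An array with many indices usually cannot be stored or even read in full. The tensor train (TT) format [1] describes it by few parameters when its unfoldings have low rank. The cross interpolation formula of Oseledets and Tyrtyshnikov [2] computes these parameters from equally few entries. Practical algorithms look for *nested* index sets [3, 4, 5]. If both the left and the right sets are nested, the formula reproduces every entry it uses [3, Thm. 4].

For matrices, interpolation is compatible with near-best accuracy: the maximum-volume cross loses at most a factor $(r+1)^2$ in the Chebyshev norm [6]. For tensors, Savostyanov [3] obtained the factor $(2r+\kappa r+1)^{\lceil\log_2d\rceil}(r+1)^2$ for small noise, where $\kappa$ measures the conditioning of the cross. Osinsky [7] proved a bound that is free of $\kappa$ and polynomial in $d$ at fixed rank. Both results allow non-nested sets.

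Much less is known under nestedness. For sets nested on one side, the coefficient in [3, Thm. 2] is of order $r^d$. The recent bound of Hayes, Qiu and Shi [8, Thm. D.3] for nested complete pivoting is also exponential in $d$. The estimates in [3, Thm. 3] and in Qin et al. [9] depend on the quality of the chosen sets, and do not show that good nested sets exist. The problem of finding such sets is raised in the conclusions of [3].

We ask how the price of nestedness grows with the dimension when the rank is fixed. Let $\mathcal C(d,r)$ be the smallest constant with the following property: for all nonzero real tensors $A$ and $X$, where $X$ has TT-ranks at most $r$, some two-side nested cross $\tilde A$ with ranks not exceeding those of $X$ satisfies $|A-\tilde A|\le\mathcal C(d,r)|A-X|$ in the Chebyshev norm. Our main result is that, for fixed $r\ge3$ and large $d$,
$$
\exp(c\,d^{1/4})\le \mathcal C(d,r)\le \exp(C_r\,d^{6/7}\log d).
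$$
The upper bound holds for all $r$ and $d\ge2$. To our knowledge, it is the first unconditional subexponential bound for nested sets, even for sets nested on one side only. It is an existence result, and $C_r$ grows quickly with $r$.

The obvious approach is to choose good rows in one unfolding and use their prefixes in the earlier ones. It fails because these prefixes may be linearly dependent, which makes the formula singular. Our main tool is a maximum-volume principle that keeps all prefixes independent at a polynomial cost.

Sec. 2 fixes the notation and gives two auxiliary estimates. The main tool is proved in Sec. 3. It is applied to small noise in Sec. 4 and to arbitrary noise in Sec. 5. The lower bound is proved in Sec. 6.

## 2 Notation, definitions and preliminaries

All tensors are real, and $d\ge2$. We regard multi-indices as words and write $pu$ for concatenation. A word of length $k$ is at *level* $k$; its prefixes are its *ancestors*, and it lies *below* them. We write $[n]$ for the range of any mode, although the mode sizes may differ. The unfolding $A^{\{k\}}$ has the entries $A(p,s)$, where $p$ has length $k$. The symbol $C_r$ denotes constants that depend only on $r$.

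We write $|B|$ for the largest modulus of an entry, $\|B\|$ for the largest row sum of moduli, and $\|B\|_\Sigma$ for the sum of all moduli. For a row vector, $\|c\|$ is the $\ell_1$ norm. We use
$$
|BC|\le\|B\||C|,\quad |BC|\le|B|\|C^T\|,\quad \|BC\|\le|B|\|C\|_\Sigma,\quad \|BCB'\|_\Sigma\le\|B\|_\Sigma|C|\|B'\|_\Sigma .
$$
If the rows $I$ form a basis of the row space of $Z$, then $Z=UZ(I,:)$, and $\|U\|$ is the *Lebesgue constant* of $I$. Columns are treated symmetrically.

Throughout, $A$ and $X$ are nonzero and
$$
|A-X|\le\varepsilon,\qquad \varepsilon>0,\qquad r_k=\operatorname{rank}X^{\{k\}}\le r. \tag{1}
$$
A *cross* consists of row sets $I_k$ and column sets $J_k$ of $A^{\{k\}}$, $1\le k<d$. It is *admissible* if $1\le\#I_k=\#J_k\le r_k$ and all $A_k=A(I_k,J_k)$ are nonsingular. It then defines
$$
\tilde A(i_1,\dots,i_d)=A(i_1,J_1)A_1^{-1}A(I_1,i_2,J_2)A_2^{-1}\cdots A_{d-1}^{-1}A(I_{d-1},i_d). \tag{2}
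$$
Let $I_0$ and $J_d$ consist of the empty word. The cross is *left-nested* if $I_k\subset I_{k-1}\times[n]$ for all $k$. It is *two-side nested* if also $J_k\subset[n]\times J_{k+1}$ for all $k$.

The first lemma is a standard use of the maximum volume to reveal rank, cf. [6, 10].

**Lemma 1.** *Let $Y$ be a submatrix of $A^{\{k\}}$ and $(r+1)^2\varepsilon<\sigma<|Y|$. Let $m_j$ be the largest modulus of its $j\times j$ minors, $m_0=1$, and let $\rho(\sigma)$ be the smallest $j\le r_k+1$ maximizing $m_j\sigma^{-j}$. Then $1\le\rho(\sigma)\le r_k$, and $\rho$ is nonincreasing in $\sigma$. The matrix cross through any maximum-volume submatrix $M$ of order $\rho(\sigma)$ gives*
$$
Y=UMV+R,\qquad |U|,|V|\le1,\quad |M^{-1}|\le1/\sigma,\quad |R|\le\sigma .
$$
*Here $UM$ consists of columns of $Y$, $MV$ consists of rows of $Y$, and $U,V$ contain identity submatrices.*

*Proof.* Monotonicity and $\rho\ge1$ follow from the definition. Up to sign, the nonzero entries of $U,V,M^{-1},R$ are minors of orders $\rho,\rho,\rho-1,\rho+1$ divided by $\det M$. If $\rho=r_k+1$, then $\varepsilon\|M^{-1}\|_\Sigma<1$, so the corresponding submatrix of $X^{\{k\}}$ is nonsingular, which is impossible. Hence $\rho\le r_k$, and all the bounds follow from maximality. ∎

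A *block* of length $b-a$ is a subtensor $Y=[A(I_a,i_{a+1},\dots,i_b,J_b)]$. Its unfolding $Y_k$, $a\le k\le b$, has rows $I_a\times[n]^{k-a}$ and columns $[n]^{b-k}\times J_b$. Take *cuts* $a=k_0<\dots<k_D=b$, and at each inner cut $k$ take rows $I_k$ and columns $J_k$ of $Y_k$. These define sub-blocks $Y^{(1)},\dots,Y^{(D)}$. The next lemma adapts the argument of [3, Thm. 3].

**Lemma 2.** *At each inner cut $k$ let $|Y_k-Z_k|\le\delta$. Suppose $I_k$ and $J_k$ are row and column bases of $Z_k$ with Lebesgue constants at most $\Lambda$, and $\|Z_k(I_k,J_k)^{-1}\|_\Sigma\le\mu$. If $48D\Lambda^2\mu\delta\le1$, then these $A_k$ are nonsingular. If moreover $|Y^{(i)}-\tilde Y^{(i)}|\le\delta$ for all $i$, then*
$$
\bigl|Y-\tilde Y^{(1)}A_{k_1}^{-1}\tilde Y^{(2)}\cdots A_{k_{D-1}}^{-1}\tilde Y^{(D)}\bigr|\le24D\Lambda^3\delta .
$$

*Proof.* The Neumann series gives $\|A_k^{-1}\|_\Sigma\le2\mu$. Write $Z_k=UZ_k(I_k,:)$ and $R'=Y_k-UY_k(I_k,:)$, so that $|R'|\le2\Lambda\delta$. Then
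$$
\|Y_k(:,J_k)A_k^{-1}\|=\|U+R'(:,J_k)A_k^{-1}\|\le2\Lambda .
$$
By symmetry, $W_k=A_k^{-1}Y_k(I_k,:)$ satisfies $\|W_k^T\|\le2\Lambda$. Therefore
$$
|Y_k-Y_k(:,J_k)W_k|=|R'-R'(:,J_k)W_k|\le6\Lambda^2\delta .
$$

Let $L_i=\tilde Y^{(1)}A_{k_1}^{-1}\cdots\tilde Y^{(i)}A_{k_i}^{-1}$, with $L_0$ the identity, and let $e_i=|Y_{k_i}-L_iY_{k_i}(I_{k_i},:)|$. We show by induction that $\|L_i\|\le3\Lambda$ and $e_i\le24i\Lambda^3\delta$. Put $k=k_{i+1}$. The product $L_i\tilde Y^{(i+1)}$ differs from $Y_k(:,J_k)$ by at most $e_i+3\Lambda\delta\le24D\Lambda^3\delta$. For $i+1=D$ this is the assertion.

Otherwise it gives $\|L_{i+1}\|\le2\Lambda+48D\Lambda^3\mu\delta\le3\Lambda$. Also, $\tilde Y^{(i+1)}W_k$ differs from $Y_{k_i}(I_{k_i},:)$ by at most $2\Lambda\delta+6\Lambda^2\delta\le8\Lambda^2\delta$. Hence $e_{i+1}\le e_i+24\Lambda^3\delta$. ∎

## 3 Maximum volume with independent prefixes

No low-rank structure is assumed in this section. Take a finite set of *roots* and append all words of length at most $T$, where $T\ge1$. Levels are counted from the roots, and the nodes at level $T$ are *leaves*. Each leaf $w$ carries a vector $v(w)\in\mathbb R^\rho$, $1\le\rho\le r$, and these vectors span $\mathbb R^\rho$.

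For a set $P$ of nodes on one level, let $F(P)$ be the largest modulus of a determinant of $\rho$ vectors carried by leaves below $P$, with $F(\emptyset)=0$. If $F(P)>0$, the absolutely convex hull of these vectors is the unit ball of a norm $\|\cdot\|_P$. For coefficients $c$ on the nodes of one level, put
$$
N_P(c)=\max_u\Bigl\|\sum\nolimits_q c_q\,v(qu)\Bigr\|_P ,
$$
where $u$ runs over the words that complete these nodes to leaves. When $P$ is the set of all roots, we write $F_*$, $\|\cdot\|_*$ and $N_*$.

By multilinearity, $|\det(x_1,\dots,x_\rho)|\le F(P)\prod\|x_i\|_P$. Cramer's rule then shows that leaves attaining $F(P)$ represent any $x$ with coefficients of $\ell_1$ norm at most $\rho\|x\|_*F_*/F(P)$. In particular,
$$
\|x\|_*\le\|x\|_P\le\rho\,\|x\|_*F_*/F(P). \tag{3}
$$

A set $I$ of leaves is *$\Theta$-independent* if $N_*(c)\ge\|c\|/\Theta$ for all coefficients $c$ on its distinct ancestors at any level $1,\dots,T$. It is a *$\Theta$-basis* if, in addition, $\#I=\rho$ and it represents every $x$ with coefficients of $\ell_1$ norm at most $\Theta\|x\|_*$.

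Call $P$ *$S$-separated* if $F(P)>0$ and $F(P\setminus p)\le F(P)/S$ for every $p\in P$. To *prune* a set with parameter $S$ is to delete violating nodes one at a time until none remains. Each deletion divides $F$ by less than $S$.

**Lemma 3.** *Let $Q$ be a set of nodes on one level, below or equal to $P$, where $F(P)>0$. For coefficients $c$ on $Q$ with $\|c\|=1$, and for $q\in Q$,*
$$
|c_q|^\rho F(Q)\le F(Q\setminus q)+\rho N_P(c)F(P).
$$

*Proof.* Take a determinant attaining $F(Q)$ and multiply its vectors of the form $v(qu)$ by $c_q$. Its modulus is now at least $|c_q|^\rho F(Q)$. Replace these vectors one at a time by $-\sum_{q'\ne q}c_{q'}v(q'u)$. All vectors involved have $P$-norm at most $1$, so each replacement changes the determinant by at most $N_P(c)F(P)$. By multilinearity, the final determinant has modulus at most $F(Q\setminus q)$. ∎

**Lemma 4.** *There is a $\Theta$-basis with $\Theta=(2T)^{C_r}$.*

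*Proof.* We let the chosen paths branch in stages. Each stage separates them well enough to survive the losses of the next one. Put
$$
S_i=(8\rho^2T)^{(10\rho^2)^{\rho+1-i}},\qquad i=1,\dots,\rho+1 .
$$
Pruning the roots of leaves that attain $F_*$ gives an $S_1$-separated set $P_1$ with $F(P_1)\ge F_*S_1^{-\rho}$.

Stage $i$ receives an $S_i$-separated set $P=P_i$ at some level $l$, with $i\le j=\#P\le\rho$. Scale $v$ so that $F(P)=1$, and put
$$
S=S_i,\qquad S'=S_{i+1},\qquad \eta=(S')^{-2\rho},\qquad \xi=\Bigl(\frac{1+\rho}{S\eta^2}\Bigr)^{1/\rho}.
$$
Since $10\rho^2\ge4\rho^2+5\rho+1$, we have
$$
1/S\le\xi<\eta^2/(8\rho^2T). \tag{4}
$$
Call a set $Q$ below $P$ *regular* if $N_P(c)\ge\|c\|/S$ for all $c$ on $Q$.

Suppose $F(Q)\ge\eta^2$. By separation, $Q$ has a node below every $p\in P$. If $q$ is the only node of $Q$ below its ancestor in $P$, then $F(Q\setminus q)\le1/S$. For such $q$, Lemma 3 gives
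$$
\|c\|=1,\quad N_P(c)<1/S\quad\Longrightarrow\quad|c_q|\le\xi. \tag{5}
$$
As $j\xi<1$, every set $Q$ with $\#Q=j$ and $F(Q)\ge\eta^2$ is regular. So are its ancestor sets at levels $l$ and later.

If $j=\rho$, take leaves attaining $F(P)$ and stop. Otherwise let $F_j(t)$ be the maximum of $F$ over sets of at most $j$ nodes at level $t$ below $P$. Then $F_j(l)=1$ and $F_j(T)=0$. Let $m$ be the last level with $F_j(m)\ge\eta^2$, and put $f=F_j(m)$.

*Case 1: $f>\eta$.* Take leaves attaining $f$. Their ancestor sets at levels $l,\dots,m$ are regular. Prune their ancestors at level $m+1$ with parameter $S'$, and call the result $P_{i+1}$. Then $F(P_{i+1})\ge\eta(S')^{-\rho}\ge\eta^2$, so $\#P_{i+1}>j$ by the choice of $m$.

*Case 2: $f\le\eta$.* Express vectors attaining $F(P)=1$ through vectors attaining $f$. The coefficient matrix has determinant $\pm1/f$, so it has an entry of modulus at least $f^{-1/\rho}/\rho$. Exchanging the corresponding two leaves shows that $F_{j+1}(m)\ge f(S')^2/\rho$.

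For a set $Q$ of at most $j+1$ nodes at level $m$ below $P$, let $t(Q)\in[l,m]$ be the last level at which it has at most $j$ ancestors. Choose $Q$ to maximize
$$
F(Q)+\eta^2\,t(Q)/T. \tag{6}
$$
Then $F(Q)\ge f(S')^2/\rho-\eta^2\ge S'f$. Thus $Q$ has $j+1$ elements and is $S'$-separated. Its ancestor sets at levels $l,\dots,t(Q)$ are regular.

Suppose its ancestor set at a level $t\in(t(Q),m]$ is not regular, and take $c$ as in (5). Exactly two of these ancestors, $x$ and $y$, lie below the same element of $P$. All other coefficients have modulus at most $\xi$. We may assume $|c_y|\ge|c_x|$, so that $|c_y|\ge1/4$. With $\lambda=-c_x/c_y$ we obtain
$$
|\lambda|\le1,\qquad \|v(yu)-\lambda v(xu)\|_P\le4\rho\xi\quad\text{for all }u .
$$
Replace the prefix $y$ by $x$ in the element of $Q$ below $y$. As in Lemma 3, this lowers $F$ by at most $4\rho^2\xi$. It raises $t(Q)$ by at least one. By (4), this contradicts the maximality of (6). So all these ancestor sets are regular, and we set $P_{i+1}=Q$.

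In both cases $P_{i+1}$ is $S_{i+1}$-separated, $j<\#P_{i+1}\le\rho$, and $F(P_{i+1})\ge F(P_i)/S_1$. The process therefore stops after at most $\rho$ stages, and always $F(P_i)\ge F_*S_1^{-2\rho}$. Every ancestor set of the final leaves is contained in a set that is regular for some stage. By (3) and the remark preceding it, these leaves form a $\Theta$-basis with $\Theta=\rho S_1^{2\rho+1}$. ∎

If some leaves are prescribed, we use a cruder bound.

**Lemma 5.** *For $\Theta\ge2$, every $\Theta$-independent set of leaves, possibly empty, is contained in a $\Theta^{C_rT}$-basis.*

*Proof.* Let $P_t$ be its ancestors at level $t$, let $S=(1+\rho)(4\rho\Theta)^\rho$, and let $Q_0$ be the set of roots. Given $Q_{t-1}$, take the level-$t$ ancestors of leaves attaining $F(Q_{t-1})$ and add $P_t$. Prune with parameter $S$, deleting only nodes outside $P_t$. The result $Q_t$ lies below $Q_{t-1}$, has at most $\rho$ nodes outside $P_t$, and satisfies $F(Q_t)\ge F_*S^{-\rho t}$.

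Suppose that $\|c\|=1$ and $N_{Q_t}(c)\le1/S$ for some $c$ on $Q_t$. By Lemma 3 with $P=Q=Q_t$, the part $c'$ of $c$ outside $P_t$ has $\|c'\|\le1/(4\Theta)$. Then $N_*(c-c')\le1/S+\|c'\|\le1/(2\Theta)$, although $\|c-c'\|\ge3/4$. This contradicts $\Theta$-independence.

Hence $N_{Q_t}(c)\ge\|c\|/S$ for all $c$ on $Q_t$. In particular, the vectors on $Q_T$ are independent and spanning. By (3) and the remark preceding it, $Q_T$ is a $\rho S^{\rho T+1}$-basis. ∎

## 4 Nested interpolation for small noise

**Theorem 1.** *For every nonzero $X$ with TT-ranks at most $r$ there are two-side nested sets with $\#I_k=\#J_k=r_k$ and a number $\varepsilon_0>0$ with the following property. If $A$ satisfies (1) with $\varepsilon\le\varepsilon_0$, then the cross is admissible and*
$$
|A-\tilde A|\le\exp(C_r\sqrt d\log d)\,\varepsilon .
$$
*For $r\le2$ the coefficient can be replaced by $24d(4d+1)^3$.*

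*Proof.* It suffices to find nested row bases of the unfoldings of $X$ with Lebesgue constants $\lambda_k\le\Lambda$. Column bases are obtained by reversing the modes. Lemma 2 with a cut at every level, $Z_k=X^{\{k\}}$ and $\tilde Y^{(i)}=Y^{(i)}$ then gives the coefficient $24d\Lambda^3$ for small $\varepsilon$. We use repeatedly that every row at a level $k>a$ is a combination of rows below $I_a$, with coefficients of $\ell_1$ norm at most $\lambda_a$.

Let $T=\lceil\sqrt d\,\rceil$ and $\lambda_0=1$. Given $I_a$, put $b=\min(a+T,d-1)$. Apply Lemma 4 with roots $I_a$, where $v(w)$ is the row $w$ of $X^{\{b\}}$, written in some basis of the row space. We obtain $I_b$ with $\lambda_b\le\Theta\lambda_a$. Its ancestors $P_k$ index independent rows of $X^{\{k\}}$.

For $k=a+1,\dots,b-1$, choose a row basis $I_k$ of maximum volume subject to $P_k\subset I_k\subset I_{k-1}\times[n]$. Expand any row from $I_{k-1}\times[n]$ in this basis. The coefficients outside $P_k$ have modulus at most $1$. So the coefficients $c$ on $P_k$ satisfy $N_*(c)\le1+r$, and hence $\|c\|\le(1+r)\Theta$. Thus $\lambda_k\le3r\Theta\lambda_{k-1}$.

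The sets are nested up to level $b$, and we continue from there. There are at most $T$ such segments, so $\Lambda=\Theta^T(3r\Theta)^T$ suffices.

Now let $r\le2$. Give the row space at each level the norm whose unit ball is the absolutely convex hull of the rows. Appending a letter is a linear contraction between these spaces. Let $w^*$ be the position of a largest entry of $X$. The row $g_k$ of its prefix $w^*_{\le k}$ has norm $1$. For a word $p$ of length $k$, let $\operatorname{dist}(p)$ be the distance of its row from the line through $g_k$. Put $w^*_{\le k}$ into every $I_k$.

Let $k$ be the highest level with $r_k=2$ that still needs a second row. Choose $w$ of length $k$ with $\operatorname{dist}(w)=1$, and let $l<k$ be the last level with $\operatorname{dist}(w_{\le l})\le l/d$. The row of $w_{\le l}$ equals $\alpha g_l+e$, where $|\alpha|\le2$ and $e$ has norm at most $l/d$. For $q=w^*_{\le l}w_{l+1}\dots w_k$ and $l<t\le k$ it follows that
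$$
2\operatorname{dist}(q_{\le t})\ge\operatorname{dist}(w_{\le t})-l/d\ge1/d .
$$
Add $q_{\le t}$ to $I_t$ at these levels, and repeat with the levels up to $l$. The resulting sets are nested. Every row has a coefficient of modulus at most $2d$ on the second basis row and at most $2d+1$ on the first. Hence $\Lambda=4d+1$ suffices. ∎

## 5 Two-side nestedness for arbitrary noise

For arbitrary noise we must discard the directions that the noise dominates, and do so consistently on both sides. We fix the index sets at a few cuts first. The resulting blocks are then treated with a much lower threshold.

In this section a block $Y$ between levels $a$ and $b$ also carries a set $I_b$ of rows of $Y_b$ if $b<d$, and a set $J_a$ of columns of $Y_a$ if $a>0$. These sets are nonempty. For blocks of length one, these requirements are exactly two-side nestedness.

The block is *$(\Theta,\tau)$-stable on the left* if $b=d$, or if there is a norm $\nu$ on $\mathbb R^{J_b}$ such that
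$$
\nu(x)\le\frac{|x|}\tau,\qquad \nu\bigl(A(w,J_b)\bigr)\le1,\qquad \max_u\nu\Bigl(\sum\nolimits_pc_pA(pu,J_b)\Bigr)\ge\frac{\|c\|}\Theta. \tag{7}
$$
Here $x$ is any vector, $w$ is any row of $Y_b$, and $c$ is any coefficient vector on the ancestors of $I_b$ at a level in $(a,b]$. Stability on the right is the mirror condition.

The block is *$(\Theta,\tau)$-stable* if both conditions hold and $|Y|\ge\tau/\Theta$. Unless $Y=A$, the last inequality follows from (7) or its mirror. Stability persists when $\Theta$ increases or $\tau$ decreases.

**Lemma 6.** *Let a $(\Theta,\tau)$-stable block $Y$, $\Theta\ge2$, be cut into $D\ge2$ parts of length at most $T$. Put $\Theta'=(2\Theta)^{C_rT}$; if $Y=A$ and $\Theta=2$, one may put $\Theta'=(2T)^{C_r}$ instead. Let*
$$
\Lambda=(2r\Theta')^D,\qquad G=48\Lambda^5,
$$
*and assume $\tau G^{-Dr}>(r+1)^2\varepsilon$. Then there are $\delta\in[\tau G^{-Dr},\tau]$ and sets $I_k,J_k$ at the inner cuts such that:*

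1. *$1\le\#I_k=\#J_k\le r_k$, and $A_k$ is nonsingular;*
2. *all sub-blocks are $(4\Theta',\delta)$-stable;*
3. *approximations of the sub-blocks with errors at most $\delta$, multiplied as in Lemma 2, approximate $Y$ with error at most $\tau$.*

*Proof.* Note that $\Lambda\ge Dr^2$ and $\Lambda\ge\Theta'\ge\Theta$.

*A common gap.* Apply Lemma 1 to $Y_k$ at every inner cut, with the thresholds $\tau G^{-i}$, $i=1,\dots,Dr$. Each rank is monotone in $i$, and their sum takes fewer than $Dr$ values. So two consecutive thresholds, $\sigma$ and $\delta=\sigma/G$, give the same ranks at all inner cuts. Therefore
$$
Y_k=U_kM_kV_k+R_k,\qquad |M_k^{-1}|\le1/\sigma,\qquad |R_k|\le\delta .
$$

*The left sets.* For $k=k_1,\dots,k_{D-1}$ in turn we choose $I_k$ below the preceding left set. It will contain the level-$k$ ancestors of $I_b$, if $b<d$, and it will satisfy
$$
\|U_kU_k(I_k,:)^{-1}\|\le\Lambda_i:=(2r\Theta')^i\qquad\text{for }k=k_i. \tag{8}
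$$

Let $k=k_i$ and $\Lambda_0=1$. Take the roots $I_{k_{i-1}}$, the leaves at level $k$, and $v(w)=U_k(w,:)$. By (8) at the preceding cut, or trivially if $i=1$, each row of $Y_k$ is within $2\Lambda\delta$ entrywise of a combination of leaf rows with coefficient norm at most $\Lambda_{i-1}$. Restrict this relation to the columns of $M_k$ and multiply by $M_k^{-1}$. Each row of $U_k$ is then within $2\Lambda r^2/G\le1/2$, in the $\ell_1$ norm, of such a combination of the $v(w)$. The rows of $U_k$ include the unit vectors. Iterating the approximation shows that the $v(w)$ span the space and
$$
\|x\|_*\le2\Lambda_{i-1}\|x\|. \tag{9}
$$

We claim that the level-$k$ ancestors of $I_b$ are $2\Theta$-independent. Take $c$ on their ancestors at one level, with $\|c\|=1$, and put $\xi=N_*(c)\le1$. For a word $u$ leading to level $k$, let $c^u$ be $c$ transferred to the leaves $pu$. There is $c'$ on the leaves with $\|c'\|\le\xi$ and $(c^u-c')U_k=0$. Hence
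$$
c^uY_k=c'Y_k+(c^u-c')R_k .
$$
Continuing to level $b$ and applying (7) gives $1/\Theta\le\xi+2\delta/\tau\le\xi+2/G$. So $\xi\ge1/(2\Theta)$, as claimed.

Lemma 5 extends these ancestors to a $\Theta'$-basis $I_k$. If $b=d$ there is nothing to extend, and for $Y=A$ we may use Lemma 4. The rows of $U_k$ have $\ell_1$ norm at most $r$, so (9) gives (8). Since $U_k$ contains the identity, also $\|U_k(I_k,:)^{-1}\|_\Sigma\le r\Lambda$.

*The right sets and the error.* Choose the $J_k$ by the mirror construction, using $V_k$. Lemma 2 applies with $Z_k=U_kM_kV_k$ and $\mu=r^2\Lambda^2/\sigma$, because $48D\Lambda^2\mu\delta=Dr^2/\Lambda\le1$. The resulting error is at most $24D\Lambda^3\delta\le\sigma\le\tau$. This proves assertions 1 and 3.

*Stability.* The last sub-block inherits left stability from $Y$. For a sub-block ending at an inner cut $k$, put $W=M_kV_k(:,J_k)$. Then
$$
A(w,J_k)=v(w)W+R_k(w,J_k),\qquad \|W^{-1}\|_\Sigma\le r^2\Lambda/\sigma .
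$$
Define $\nu'(x)=\frac12\|xW^{-1}\|_*$. By (9),
$$
\nu'(x)\le\Lambda^3|x|/\sigma\le|x|/(4\Theta'\delta).
$$
In particular, each row of $R_k(:,J_k)$ has $\nu'$-norm at most $1/(4\Theta')$. So $\nu'(A(w,J_k))\le1$ on the sub-block. Since $I_k$ is $\Theta'$-independent, the maximum in (7) is at least $\bigl(\frac1{2\Theta'}-\frac1{4\Theta'}\bigr)\|c\|$. This proves left stability, and right stability follows by symmetry. ∎

**Theorem 2.** *Every tensor $A$ satisfying (1) has an admissible two-side nested cross with*
$$
|A-\tilde A|\le\exp(C_r\,d^{6/7}\log d)\,\varepsilon .
$$

*Proof.* Let $\tau=\exp(C_rd^{6/7}\log d)\,\varepsilon$ with a sufficiently large constant. If $|A|<\tau$, take the rank-one cross through a largest entry of $A$. It is two-side nested and has $|\tilde A|\le|A|$, so its error is at most $2\tau$.

Otherwise $A$ is a $(2,\tau)$-stable block. We apply Lemma 6 in three rounds, reducing the block lengths to at most
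$$
T_1=\lceil d^{4/7}\rceil,\qquad T_2=\lceil d^{2/7}\rceil,\qquad T_3=1 .
$$
Blocks that are already short enough pass to the next round unchanged. The number of parts per block in the three rounds is at most
$$
D_1=O(d^{3/7}),\qquad D_2=O(d^{2/7}),\qquad D_3=O(d^{2/7}).
$$
With constants depending on $r$, the stability parameters after the rounds satisfy
$$
\log\Theta_1=O(\log d),\qquad \log\Theta_2=O(d^{2/7}\log d),\qquad \log\Theta_3=O(d^{2/7}\log d).
$$
Round $i$ lowers the logarithm of the threshold by $O(D_i^2\log\Theta_i)=O(d^{6/7}\log d)$. By the choice of $\tau$, all thresholds stay above $(r+1)^2\varepsilon$, so the lemma applies each time.

The final blocks have length one. Hence the cross is admissible and two-side nested, and these blocks are the factors of (2), taken without error. Applying assertion 3 back through the three rounds gives $|A-\tilde A|\le\tau$. ∎

**Remark 1.** The tensor $X$ enters this proof only through Lemma 1. Theorem 2 therefore holds whenever each unfolding $A^{\{k\}}$ is within $\varepsilon$ of its own matrix of rank at most $r_k$, where $1\le r_k\le r$.

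## 6 A lower bound for rank three

We describe $X$ as a weighted automaton, in whose theory nested sets appear as prefix-closed bases [11]. A *state* is a row vector of length two or three, and each letter acts on it by a linear map that depends on the position. The alphabet is $\{0,1,2\}$, and the letter $2$ always acts as zero. Fix $m\ge4$, $\gamma=0.95$ and $H=\operatorname{diag}(1,-1)$.

The construction has two distant targets, so that two paths must gradually separate. While they are still close, they pass through traps that prevent a good choice of the third row.

### 6.1 A trap for two paths

Let $p_1=(2,\pm2^h)$ and $p_2=(1,\pm2^{h+1})$, with $h$ an integer and independent signs. In the basis $p_1,p_2$, each $p_iH$ has coordinates of moduli $3/5$ and $4/5$ if the signs differ, and $4/3$ and $5/3$ if they agree. Their sum $\beta\in\{7/5,3\}$ satisfies $\gamma^4\beta\ge1.14$.

Let $\chi_0,\dots,\chi_3$ be the four linear functionals with values $\pm1$ at $p_1$ and $p_2$. The numbers $\chi_\ell(p_iH)$ lie in $[-\beta,\beta]$ and include both endpoints. Put $T=4m+3$ and
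$$
\psi_t=\gamma^{-t}\beta^{-j}\chi_\ell\qquad\text{for }t=4j+\ell\le T,\quad 0\le\ell\le3 .
$$

The *trap* for $(p_1,p_2)$ identifies its input $v\in\mathbb R^2$ with the state $(v,\psi_0(v))$ at local level $0$. At the steps $t=1,\dots,T$ the letters act by
$$
0:\ (v,\phi)\mapsto(v,\psi_t(v)),\qquad 1:\ (v,\phi)\mapsto(\gamma vH_t,\phi),
$$
where $H_t=H$ if $4\mid t$, and $H_t$ is the identity otherwise. At local level $T$ put $z=\phi-\psi_T(v)$.

One more step exits the trap. The letter $0$ outputs $v$, and the letter $1$ outputs $(\omega z,0)$. We fix $\omega>0$ so small that every exit by $1$ has $|v_{\rm out}|\le\gamma^m|v_{\rm in}|$.

**Lemma 7.** *Consider left-nested sets whose states are linearly independent at each level of a trap. Suppose they contain two paths that enter with states $\alpha_1p_1$ and $\alpha_2p_2$ and read only zeros up to local level $T$. Then any other member $w$ at that level ends in $1$ and satisfies*
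$$
|z(w)|\le5\cdot1.14^{-m}\max|z|,
$$
*where the maximum is over all words of the same length.*

*Proof.* At each local level $t$ the two paths span the plane $\phi=\psi_t(v)$. All other members must lie off this plane, and at level $0$ there are none. The letter $0$ leads into the plane. So $w$ follows one of the paths, say path $i$, up to some level $t=4j+\ell$, and reads only ones afterwards.

Suppose $j<m$. Choose $\ell'$ with $\chi_{\ell'}(p_iH)=\beta\chi_\ell(p_i)$. At level $t'=4j+4+\ell'$ the ancestor of $w$ has the state
$$
\alpha_i\bigl(\gamma^{t'-t}p_iH,\ \psi_t(p_i)\bigr),
$$
which lies in the plane $\phi=\psi_{t'}(v)$. This is a contradiction. Hence $j=m$, and $|z(w)|\le2|\alpha_i|\gamma^{-T}\beta^{-m}$.

The word that leaves path $i$ at level $0$ and reads only ones has $|z|\ge|\alpha_i|(1-\beta^{1-m})\ge|\alpha_i|/2$. The ratio of the two bounds is $4\gamma^{-3}(\gamma^4\beta)^{-m}\le5\cdot1.14^{-m}$. ∎

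### 6.2 The tensor and its noise

Start from $v=(x,y)=(1,1)$ and perform $m$ *rounds*. Each round begins with a *drift step*, in which $0$ acts as $\operatorname{diag}(1,\frac12)$ and $1$ acts as $\operatorname{diag}(\frac12,1)$. It continues with $m$ identical *passes*. A pass consists of the traps for all $|h|<m$ and all four choices of signs, in a fixed order.

After the rounds, at position $k^*$, the letters $0$ and $1$ act as $\operatorname{diag}(1,0)$ and $\operatorname{diag}(0,1)$. At the last position, $0$ outputs $x$ and $1$ outputs $y$. This takes
$$
16m^2(2m-1)(m+1)+m+2\le36m^4
$$
positions. For larger $d$ we insert steps before the last one in which $0$ acts as the identity and $1$ as zero.

The resulting tensor $X$ has TT-ranks at most $3$. At level $k^*$ the functions $x$ and $y$ are columns of the unfolding. At local level $T$ of a trap, $\omega z$ is the column with suffix $10\dots0$, because the letter $0$ always preserves $x$.

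For $p\in\{0,1\}^k$, let $e_k(p)$ be the last letter of $p$ if $k\ne k^*$, and let $e_{k^*}(p)=1$. Put
$$
L=\min(\gamma^{-m/2},\ 1.14^m/5).
$$

**Lemma 8.** *Let $I_1,\dots,I_{d-1}$ be left-nested row bases of the unfoldings of $X$. Let $f_k$ be the vector in the column space of $X^{\{k\}}$ that equals $e_k$ on $I_k$. Then $\max_k|f_k|\ge L$.*

*Proof.* Suppose not. Independent rows have independent states, so no selected word contains $2$. The set $I_{k^*}$ consists of two words $w^x$ and $w^y$, with states $(x_0,0)$ and $(0,y_0)$, and $f_{k^*}=x/x_0+y/y_0$. Words that read only zeros in the traps can reach both $(1,0)$ and $(0,1)$ at this level. Hence $|x_0|,|y_0|>\gamma^{m/2}$.

No trap or drift step increases $|v|$. So neither word exits a trap by $1$, and each reads fewer than $m/2$ ones inside traps. Likewise, at the drift steps $w^x$ reads fewer than $m/2$ ones, and $w^y$ reads more than $m/2$ ones.

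Consequently there is a round after whose drift step $w^y$ has read exactly one more drift letter $1$ than $w^x$. During this round the ratios $|y/x|$ on the two paths are $2^{h-1}$ and $2^{h+1}$, for some $|h|<m$. In at least one of its $m$ passes both words read only zeros. One trap in that pass has the right $h$ and the right signs, so Lemma 7 applies to it.

Let $k$ be the position of local level $T$ of this trap. The function $z$ is a nonzero vector of the column space that vanishes on both paths. So the basis $I_k$ has exactly one more member $w$, with $z(w)\ne0$, and $w$ ends in $1$. Therefore $f_k=z/z(w)$, and $|f_k|\ge1.14^m/5\ge L$. This is a contradiction. ∎

**Theorem 3.** *There is $c>0$ such that, for every sufficiently large $d$, there are nonzero $3\times\dots\times3$ tensors $X$ and $E$, where $X$ has TT-ranks $r_k\le3$, with the following property. For all sufficiently small $\varepsilon>0$, every admissible left-nested cross of $A=X+\varepsilon E$ satisfies*
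$$
|A-\tilde A|\ge\exp(c\,d^{1/4})\,|A-X| .
$$

*Proof.* Take $m=\lfloor(d/36)^{1/4}\rfloor$ and $X$ as above. Define $E_0(p\,2\,s)=e_k(p)$ for $p\in\{0,1\}^k$, $1\le k<d$, and every suffix $s$. Put $E_0=0$ elsewhere. Choose $E$ near $E_0$, with $|E|\le2$, so that two conditions hold.

(a) For any left-nested row bases and any suffixes $s_k$, the column-space vectors that equal $E(I_k,2s_k)$ on $I_k$ have an entry of modulus at least $L/2$ for some $k$.

(b) If the rows $I$ of $X^{\{k\}}$ are dependent, then no vector $E(I,2s)$ lies in the column space of $X^{\{k\}}(I,:)$.

Condition (a) holds near $E_0$ by Lemma 8 and continuity, since there are finitely many choices. Condition (b) excludes finitely many proper subspaces.

We claim that $|\tilde A-X|\ge L\varepsilon/4$ for all admissible left-nested crosses and all small $\varepsilon$. Otherwise there are a fixed cross and a sequence $\varepsilon\to0$ along which $(\tilde A-X)/\varepsilon$ converges to a tensor $Y$ with $|Y|\le L/4$.

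Since $\operatorname{rank}\tilde A^{\{k\}}\le\#I_k\le r_k$ and $\tilde A\to X$, we have $\#I_k=r_k$. Moreover, the column space of $\tilde A^{\{k\}}$ converges to that of $X^{\{k\}}$. The columns $X^{\{k\}}(:,2s)$ vanish, so every $Y^{\{k\}}(:,2s)$ lies in the column space of $X^{\{k\}}$.

Fix $s_k\in J_{k+1}$. We show by downward induction that
$$
Y(I_k,2s_k)=E(I_k,2s_k). \tag{10}
$$
By (b), equation (10) implies that $I_k$ is a row basis of $X^{\{k\}}$. Left nestedness cancels the first factors in (2) and gives
$$
\tilde A(I_{d-1},:)=A(I_{d-1},:),\qquad \tilde A(I_k,2,:)=A(I_k,2,J_{k+1})A_{k+1}^{-1}\tilde A(I_{k+1},:)\quad(k<d-1).
$$
The first identity proves (10) for $k=d-1$.

If $I_{k+1}$ is a row basis, then $\tilde A(I_{k+1},:)$ has a right inverse that stays bounded as $\varepsilon\to0$. So there is a vector $g$, within $O(\varepsilon)$ of the unit vector at $s_k$, with $\tilde A(I_{k+1},:)g=A(I_{k+1},s_k)$. The second identity gives
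$$
\tilde A(I_k,2,:)g=A(I_k,2s_k)=\varepsilon E(I_k,2s_k).
$$
Dividing by $\varepsilon$ and passing to the limit proves (10).

Now (a) and (10) give $|Y|\ge L/2$, a contradiction. The claim follows, and with it $|A-\tilde A|\ge(L/8-1)|A-X|$. Since $L$ grows exponentially in $m$, the theorem is proved. ∎

## 7 Conclusions and future work

We have shown that, at fixed rank, the interpolation property is compatible with a subexponential quasioptimality coefficient for every tensor, with no assumption on conditioning or noise. From rank three on, it is not compatible with a polynomial coefficient, unless the cross may have larger ranks than the train it is compared with. Rank three is the exact threshold for small noise, because rank two then admits a polynomial bound.

The exact growth remains open. For fixed $r\ge3$, the exponent of $d$ in the logarithm of the coefficient lies between $1/4$ and $6/7$ in general, and between $1/4$ and $1/2$ for small noise. Our proofs give $C_r=r^{O(r)}$, so the upper bounds are asymptotic statements and say nothing useful when the rank grows quickly with $d$. They also use maximum-volume choices in very large matrices. We do not know whether comparable nested sets can be found efficiently.

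## References

1. I. V. Oseledets, Tensor-train decomposition, *SIAM J. Sci. Comput.* 33 (2011), 2295–2317.
2. I. V. Oseledets, E. E. Tyrtyshnikov, TT-cross approximation for multidimensional arrays, *Linear Algebra Appl.* 432 (2010), 70–88.
3. D. V. Savostyanov, Quasioptimality of maximum-volume cross interpolation of tensors, *Linear Algebra Appl.* 458 (2014), 217–244. Theorem numbers refer to the 2013 preprint, arXiv:1305.1818.
4. S. Dolgov, D. Savostyanov, Parallel cross interpolation for high-precision calculation of high-dimensional integrals, *Comput. Phys. Commun.* 246 (2020), 106869.
5. Y. Núñez Fernández et al., Learning tensor networks with tensor cross interpolation: new algorithms and libraries, *SciPost Phys.* 18 (2025), 104.
6. S. A. Goreinov, E. E. Tyrtyshnikov, Quasioptimality of skeleton approximation of a matrix in the Chebyshev norm, *Doklady Math.* 83 (2011), 374–375.
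7. A. I. Osinsky, Tensor trains approximation estimates in the Chebyshev norm, *Zh. Vychisl. Mat. Mat. Fiz.* 59 (2019), 211–216.
8. D. Hayes, J.-M. Qiu, T. Shi, An efficient projection enhanced interpolation based tensor train decomposition, arXiv:2602.07653 (2026).
9. Z. Qin, A. Lidiak, Z. Gong, G. Tang, M. B. Wakin, Z. Zhu, Error analysis of tensor-train cross approximation, *Adv. Neural Inf. Process. Syst.* 35 (2022), arXiv:2207.04327.
10. L. Schork, J. Gondzio, Rank revealing Gaussian elimination by the maximum volume concept, *Linear Algebra Appl.* 592 (2020), 1–19.
11. J. Berstel, C. Reutenauer, *Noncommutative Rational Series with Applications*, Cambridge University Press, 2011.
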